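# Public Inspection without Dependency Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the single-agent and multi-agent systems for Public Inspection Logic of van Eijck, Gattinger and Wang are strongly complete. To each maximally consistent set we assign a model whose states record which values are known after a sequence of inspections. Inspecting a constant in this model yields exactly the model assigned to the updated set, so the truth lemma is a plain induction on formulas. No translation, derived axiom schemes or facts about database dependencies are needed.

**Keywords:** Knowing value, Public inspection, Strong completeness.

## 1 Introduction

One can learn the value of a quantity by looking it up, and in doing so one may learn other values as well. Public Inspection Logic (PIL), introduced by van Eijck, Gattinger and Wang [6], describes this with two operators. The formula $Kv(c)$ says that the value of $c$ is known, and $[c]\varphi$ says that $\varphi$ holds once this value has been made public. The main result of [6] is the strong completeness of a proof system for one agent and of a variant for many agents.

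In this paper we prove both theorems again, for the same systems and semantics, with arbitrary sets of premises and no bound on the number of constants or agents. The idea is that a list of what an agent could come to know can itself serve as the set of possible worlds.

*Example 1.* An invoice shows a cost $c$, a discount $d$ and an end price $e=c-d$. A customer knows this equation but none of the three amounts. Seeing one amount tells her only that amount, and seeing two tells her all three. Table 1 lists the resulting stages of knowledge, with 0 for "known" and 1 for "unknown".

| Amounts seen | $c$ | $d$ | $e$ |
|---|---|---|---|
| none | 1 | 1 | 1 |
| only $c$ | 0 | 1 | 1 |
| only $d$ | 1 | 0 | 1 |
| only $e$ | 1 | 1 | 0 |
| two or more | 0 | 0 | 0 |

**Table 1.** Stages of Knowledge

Now read the rows as possible worlds and the digits as values, with the last row as the actual world. Inspecting $c$ deletes the rows with a 1 in column $c$. The two remaining rows are the table we would have drawn for a customer who had already seen $c$.

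We will see that the axioms of PIL force this to happen for every maximally consistent set, and that completeness follows at once.

## 2 Existing Work

Knowledge of values was combined with public announcements by Plaza [9] and axiomatized in that setting by Wang and Fan [12]. Public inspection is studied in [6]; see also [8]. More expressive logics, with equality and with their own proof systems, are due to Baltag [2] and to Baltag and Smets [4]. The local dependence expressed by $[c]Kv(d)$ is also central to the logic of Baltag and van Benthem [3].

The only earlier completeness argument we know for the two PIL systems is that of [6]. It derives versions of the axioms for several inspections at once, and translates every formula into a Boolean combination of dependency statements. It then derives Armstrong's axioms [1] for these statements and builds a model from the closed sets of a dependency graph. Table 2 compares this with our argument.

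| | Proof in [6] | This paper |
|---|---|---|
| Derived schemes | eight, and a rule (Lemma 1 there) | none |
| Second language and translation | Lemma 2 there | none |
| Armstrong's axioms | Lemma 3 there | not used |
| States | closed sets of a graph | sets of known constants |
| Truth lemma | for translated formulas | for all formulas directly |

**Table 2.** Comparison of Proofs

Several of our ingredients are borrowed. From [6] we take the use of sets of constants as states, the binary valuation, and evaluation at the set of all constants. Such binary tables are classical in dependency theory; see [7, Theorem 2]. Our other states are the sets that occur as witnesses in the truth lemma of [6], and Ding [5] uses the analogous family of finitely generated closed sets for a static dependency operator. Treating an update as a transition between maximally consistent sets, instead of translating it away, is the method of Wang and Cao [11] and of Wang and Aucher [10].

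What we add is Lemma 2 below. For our choice of states, the transition and the semantic update give the very same model. This identity replaces both the translation and the dependency theory.

## 3 Single-Agent PIL

We start by recalling the logic from [6]. Let $\mathbb C$ be any set of constants.

**Definition 1 (Syntax).** The formulas of $\mathcal L_1$ are generated by

$$\varphi ::= \top \mid \neg\varphi \mid \varphi\wedge\varphi \mid Kv(c) \mid [c]\varphi \qquad (c\in\mathbb C).$$

The other Boolean connectives are defined as usual.

**Definition 2 (Models and Semantics).** A model $\mathcal M=\langle S,\mathcal D,V\rangle$ consists of non-empty sets $S$ of states and $\mathcal D$ of values, and a map $V:S\times\mathbb C\to\mathcal D$. We abbreviate $V(s,c)=V(t,c)$ by $s=_c t$. Boolean connectives are classical, and

$$
\begin{array}{lcl}
\mathcal M,s\vDash Kv(c) &\iff& s=_c t \text{ for every } t\in S,\\
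\mathcal M,s\vDash [c]\varphi &\iff& \mathcal M|^s_c,s\vDash\varphi .
\end{array}
$$

Here $\mathcal M|^s_c$ is the restriction of $\mathcal M$ to the states $t$ with $s=_c t$, with $\mathcal D$ unchanged. We write $\Delta\vDash\varphi$ if $\varphi$ is true in every pointed model of $\Delta$.

**Definition 3 (Proof System).** The system $\mathbb{SPIL}_1$ has the following axioms.

| Name | Scheme |
|---|---|
| TAUT | propositional tautologies |
| DIST | $[c](\varphi\to\psi)\to([c]\varphi\to[c]\psi)$ |
| LEARN | $[c]Kv(c)$ |
| NF | $Kv(c)\to[d]Kv(c)$ |
| DET | $\neg[c]\neg\varphi\leftrightarrow[c]\varphi$ |
| COMM | $[c][d]\varphi\leftrightarrow[d][c]\varphi$ |
| IR | $Kv(c)\to([c]\varphi\to\varphi)$ |

Its theorems are generated by modus ponens (MP) and the rule NEC, which passes from a theorem $\varphi$ to $[c]\varphi$. We write $\Delta\vdash\varphi$ if $\varphi$ follows from $\Delta$ and the theorems by MP.

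We use two standard facts of propositional reasoning. First, every consistent set extends to a maximally consistent set (MCS). Second, a set is an MCS iff it contains all theorems, is closed under MP, and contains exactly one of $\varphi$ and $\neg\varphi$ for each $\varphi$.

**Definition 4.** For a set of formulas $\Gamma$ and a constant $c$, put

$$\Gamma^c:=\{\varphi\mid[c]\varphi\in\Gamma\},\qquad k(\Gamma):=\{d\in\mathbb C\mid Kv(d)\in\Gamma\}.$$

The first notation extends to finite words $w\in\mathbb C^*$ by $\Gamma^\varepsilon:=\Gamma$ and $\Gamma^{wc}:=(\Gamma^w)^c$.

So $k(\Gamma^w)$ is the set of constants which, according to $\Gamma$, are known after the inspections in $w$. The next lemma restates the axioms in this notation.

**Lemma 1.** *For every MCS $\Gamma$, constant $c$ and word $w$:*

- (a) *$\Gamma^w$ is an MCS;*
- (b) *$\Gamma^{cw}=\Gamma^{wc}$;*
- (c) *$k(\Gamma)\subseteq k(\Gamma^w)$;*
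- (d) *$c\in k(\Gamma^c)$;*
- (e) *if $c\in k(\Gamma)$, then $k(\Gamma^c)=k(\Gamma)$.*

*Proof.* For (a)–(c) it suffices to treat a single letter $w=d$ and iterate.

(a) The set $\Gamma^d$ contains all theorems by NEC and is closed under MP by DIST. By DET we have $[d]\varphi\in\Gamma$ iff $[d]\neg\varphi\notin\Gamma$, so $\Gamma^d$ contains exactly one of $\varphi$ and $\neg\varphi$.

(b) We have $\varphi\in\Gamma^{cd}$ iff $[c][d]\varphi\in\Gamma$, so this is COMM.

Items (c) and (d) are NF and LEARN.

(e) If $Kv(c)\in\Gamma$, then IR gives $[c]Kv(d)\to Kv(d)\in\Gamma$ for every $d$. Thus $k(\Gamma^c)\subseteq k(\Gamma)$, and (c) gives the other inclusion. ∎

**Theorem 1 (Strong Completeness).** *Let $\Delta\cup\{\varphi\}\subseteq\mathcal L_1$. If $\Delta\vDash\varphi$, then $\Delta\vdash\varphi$ in $\mathbb{SPIL}_1$.*

*Proof.* We build models for all maximally consistent sets at once.

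**Definition 5 (Canonical Models).** For an MCS $\Gamma$ let $\mathcal M_\Gamma:=\langle S_\Gamma,\{0,1\},V\rangle$, where

$$S_\Gamma:=\{k(\Gamma^w)\mid w\in\mathbb C^*\}\cup\{\mathbb C\},\qquad V(s,c):=\begin{cases}0&\text{if }c\in s,\\ 1&\text{otherwise.}\end{cases}$$

The actual state will be $\mathbb C$. Observe that $\mathbb C=_c s$ iff $c\in s$.

**Lemma 2 (Inspection Lemma).** *For every MCS $\Gamma$ and constant $c$,*

$$S_{\Gamma^c}=\{s\in S_\Gamma\mid c\in s\},\qquad\text{and hence}\qquad \mathcal M_\Gamma|^{\mathbb C}_c=\mathcal M_{\Gamma^c}.$$

*Proof.* Both sets contain $\mathbb C$. By Lemma 1(b), $S_{\Gamma^c}$ consists of $\mathbb C$ and the sets $k(\Gamma^{wc})$ for $w\in\mathbb C^*$. Each $k(\Gamma^{wc})$ belongs to $S_\Gamma$, and it contains $c$ by (d) applied to $\Gamma^w$. Conversely, if $c\in k(\Gamma^w)$, then (e) applied to $\Gamma^w$ gives $k(\Gamma^w)=k(\Gamma^{wc})\in S_{\Gamma^c}$.

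The two models thus have the same states, and their valuations are given by the same rule. ∎

**Lemma 3 (Truth Lemma).** *For every formula $\psi$ and every MCS $\Gamma$, we have $\mathcal M_\Gamma,\mathbb C\vDash\psi$ iff $\psi\in\Gamma$.*

*Proof.* We use induction on $\psi$, for all $\Gamma$ simultaneously. The Boolean cases hold because $\Gamma$ is an MCS.

The formula $Kv(d)$ is true at $\mathbb C$ iff $d$ belongs to every member of $S_\Gamma$. By Lemma 1(c), $k(\Gamma)$ is the least member of $S_\Gamma$. So the condition says $d\in k(\Gamma)$, that is, $Kv(d)\in\Gamma$.

For $[c]\chi$, Lemma 2 and the induction hypothesis for the MCS $\Gamma^c$ give

$$\mathcal M_\Gamma,\mathbb C\vDash[c]\chi\iff\mathcal M_{\Gamma^c},\mathbb C\vDash\chi\iff\chi\in\Gamma^c\iff[c]\chi\in\Gamma.\qquad ∎$$

To conclude, suppose $\Delta\nvdash\varphi$ and extend $\Delta\cup\{\neg\varphi\}$ to an MCS $\Gamma$. By Lemma 3, the pointed model $\mathcal M_\Gamma,\mathbb C$ satisfies $\Delta$ and falsifies $\varphi$. This proves Theorem 1. ∎

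*Example 2.* Let $\mathbb C=\{c,d,e\}$ and let $\Gamma$ describe the customer from Example 1. Then

$$S_\Gamma=\{\varnothing,\{c\},\{d\},\{e\},\mathbb C\},$$

and $\mathcal M_\Gamma$ is Table 1. Inspecting $c$ leaves $S_{\Gamma^c}=\{\{c\},\mathbb C\}$. The least state is now $\{c\}$, so only $c$ is known. Inspecting $d$ next leaves $S_{\Gamma^{cd}}=\{\mathbb C\}$, and all three values are known.

## 4 Multi-Agent PIL

The proof above used IR only for formulas of the form $Kv(d)$. These instances remain available in the multi-agent system of [6], so we can apply Lemma 2 to each agent separately.

**Definition 6 (Multi-Agent PIL).** Let $I$ be any non-empty set of agents. The language $\mathcal L_1^I$ has formulas $Kv_i(c)$, for $i\in I$, in place of $Kv(c)$. A model carries in addition an equivalence relation $\sim_i$ on $S$ for each agent, and

$$\mathcal M,s\vDash Kv_i(c)\iff s=_c t\text{ for every }t\text{ with }s\sim_i t.$$

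The clause for $[c]$ is as before, with the relations also restricted to the remaining states. The system $\mathbb{SPIL}$ is Definition 3 over this language, with LEARN and NF for each $Kv_i$, and with IR replaced by

$$\text{RIR}\qquad Kv_i(c)\to([c]\varphi\to\varphi),\quad\text{provided } i \text{ is the only agent that may occur in }\varphi.$$

**Theorem 2 (Strong Completeness for $\mathbb{SPIL}$).** *Let $\Delta\cup\{\varphi\}\subseteq\mathcal L^I_1$. If $\Delta\vDash\varphi$, then $\Delta\vdash\varphi$ in $\mathbb{SPIL}$.*

*Proof.* For an MCS $\Gamma$ of $\mathbb{SPIL}$ and an agent $i$, put

$$k_i(\Gamma):=\{d\mid Kv_i(d)\in\Gamma\},\qquad S^i_\Gamma:=\{k_i(\Gamma^w)\mid w\in\mathbb C^*\}\cup\{\mathbb C\}.$$

Lemma 1 holds for $k_i$ with the same proof, since (e) only needs RIR for the formulas $Kv_i(d)$. The equality of sets in Lemma 2 was derived from Lemma 1 alone. Therefore $k_i(\Gamma)$ is the least member of $S^i_\Gamma$, and

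$$S^i_{\Gamma^c}=\{s\in S^i_\Gamma\mid c\in s\}.\tag{1}$$

Let $\mathcal M_\Gamma$ have the states $S_\Gamma:=\bigcup_{i\in I}S^i_\Gamma$, the valuation from Definition 5, and the relations

$$s\sim_i t\quad:\iff\quad s=t\ \text{ or }\ s,t\in S^i_\Gamma .$$

Each $\sim_i$ is an equivalence relation, and the $\sim_i$-class of $\mathbb C$ is $S^i_\Gamma$.

By (1), the states that survive an inspection of $c$ at $\mathbb C$ are exactly those in $S_{\Gamma^c}$. Again by (1), a surviving state lies in $S^i_\Gamma$ iff it lies in $S^i_{\Gamma^c}$. So the restricted relations are those of $\mathcal M_{\Gamma^c}$, and we have $\mathcal M_\Gamma|^{\mathbb C}_c=\mathcal M_{\Gamma^c}$.

**Lemma 4 (Multi-Agent Truth Lemma).** *For every $\psi\in\mathcal L^I_1$ and every MCS $\Gamma$, we have $\mathcal M_\Gamma,\mathbb C\vDash\psi$ iff $\psi\in\Gamma$.*

*Proof.* We repeat the induction of Lemma 3. The formula $Kv_i(d)$ is true at $\mathbb C$ iff $d$ belongs to every member of $S^i_\Gamma$, iff $d\in k_i(\Gamma)$, iff $Kv_i(d)\in\Gamma$. The Boolean cases are unchanged, and so is the case $[c]\chi$, because $\mathcal M_\Gamma|^{\mathbb C}_c=\mathcal M_{\Gamma^c}$. ∎

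If $\Delta\nvdash\varphi$, then any MCS $\Gamma\supseteq\Delta\cup\{\neg\varphi\}$ gives a countermodel $\mathcal M_\Gamma,\mathbb C$. This proves Theorem 2. ∎

*Example 3.* Let agent 1 be the customer, and let agent 2 be a clerk who knows both the equation and the discount. Then $S^1_\Gamma$ is the five-element family from Example 2, while $S^2_\Gamma=\{\{d\},\mathbb C\}$. Inspecting $d$ leaves the clerk's family as it is, but reduces the customer's to $\{\{d\},\mathbb C\}$. A value known to one agent can thus be news to another, which is why RIR has a side condition.

## 5 Future Work

Our proofs show that IR and RIR are needed only in the form $Kv_i(c)\to([c]Kv_i(d)\to Kv_i(d))$, with the index dropped in the single-agent case. They also depend on the fact that PIL evaluates formulas only at the actual state. This fails once an operator for "knowing that" is added, as proposed in [6], and our argument does not cover that extension. It would be interesting to find canonical models for it that commute with inspection at every state.
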